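# NORMAL AND CAUCHY LIMITS OF MARGINAL INTEGRATION WITH SMALL BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee (2004) proved that local linear marginal integration is asymptotically normal when $\lambda=nh_1\cdots h_d$ grows like a power of $n$. With all bandwidths of order $n^{-1/5}$, this gives the univariate rate for $d\le4$. We determine what happens without this growth condition. We work at interior points, with $d\ge3$, a continuous positive design density on a cube, location-scale errors, and a mild restriction on the sizes and ratios of the bandwidths. For the Gaussian kernel, the estimator of the marginal integral is consistent if and only if $\lambda(\log n)^{d/2}\to\infty$. With bandwidths proportional to $n^{-1/5}$, it is still normal at the rate $n^{-2/5}$ when $d=5$, but Lee's bias formula changes. When $d\ge6$, its error converges without any normalization to a Cauchy law that does not depend on the design density. For compactly supported kernels and the same bandwidths, consistency is already lost at $d=5$. The normal limit and the lower bounds extend to local polynomials of every order $p\ge1$.

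*AMS subject classifications.* Primary 62G08; Secondary 62G20, 60D05.
*Keywords.* Marginal integration, local polynomial smoothing, small bandwidths, Cauchy limit, Poisson process.

## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample with $X_i\in[0,1]^d$ and regression function $m$. Write $x=(x_1,z)$ with $z\in[0,1]^{d-1}$. Given a weight function $q$ and a $d$-dimensional smoother $\widetilde m$, the marginal integral and its estimator are
$$\alpha(x_1)=\int m(x_1,z)q(z)\,dz,\qquad \widehat\alpha(x_1)=\int\widetilde m(x_1,z)q(z)\,dz .$$
In the additive model
$$m(x)=m_0+m_1(x_1)+\cdots+m_d(x_d),\qquad E\,m_j(X_{1j})=0,\tag{1.1}$$
the first component is estimated by $\widehat m_1(x_1)=\widehat\alpha(x_1)-n^{-1}\sum_k\widehat\alpha(X_{k1})$. The method goes back to Newey (1994), Tjøstheim and Auestad (1994) and Linton and Nielsen (1995).

Let $\widetilde m$ be a local polynomial smoother of order $p$ with bandwidths $h_1,\dots,h_d$. The number of observations per window is of order
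$$\lambda=nh_1\cdots h_d .$$
For compactly supported kernels and odd $p$, Lee (2004) obtained asymptotic normality when $\lambda$ grows like any positive power of $n$. Bandwidths of the univariate order $n^{-1/(2p+3)}$ satisfy this condition when $d\le2p+2$. Since $\widehat\alpha$ averages over many windows, one might hope that the condition is needed only to make $\widetilde m$ well defined, and that a Gaussian kernel would remove it.

Other treatments of higher dimensions keep the windows well populated, using extra smoothness or larger bandwidths in the nuisance directions; see Fan *et al.* (1998), Hengartner and Sperlich (2005) and Kong *et al.* (2010). Averaging is known to repair an inconsistent first stage in related problems. Cattaneo *et al.* (2014) obtained normal limits for density-weighted average derivatives with very small bandwidths. Holzmann and Meister (2024), whose work is closest to our positive result, obtained root-$n$ risk bounds for integrals of polynomial fits to a fixed, sufficiently large number of neighbours.

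On the negative side, Seifert and Gasser (1996) showed that local polynomials with compactly supported kernels have infinite unconditional variance, and that Gaussian kernels behave better. Frölich (2005) reported poor performance of averaged local linear fits in simulations. Infinite variance does not settle consistency, however: Lee's theorems hold in spite of it. We know of no earlier limit theory for local polynomial marginal integration with bounded $\lambda$.

In this paper we give such a theory, at interior points and under (B1)–(B6) below. For $p=1$ and $h_r=c_rn^{-1/5}$, the behaviour of $\widehat\alpha(x_1)$ is as follows.

| Dimension | Compactly supported kernel | Gaussian kernel |
|---|---|---|
| $d=3,4$ | normal, rate $n^{-2/5}$ (Lee, 2004) | normal, rate $n^{-2/5}$, Lee's formulas |
| $d=5$ | inconsistent | normal, rate $n^{-2/5}$, new formulas |
| $d\ge6$ | fit defined only on a set of vanishing measure | inconsistent, Cauchy limit |

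The Cauchy law arises because, for small $\lambda$, the fit essentially interpolates the $d+1$ nearest observations. It therefore divides by the volume of a random simplex. The reciprocal of this volume has tail index one, so averaging does not reduce the error. The other observations can stabilize a flat simplex only if their kernel weights are not too small, and this produces the threshold $\lambda\asymp(\log n)^{-d/2}$.

Our lower bounds concern this estimator with small bandwidths. They do not apply when oversmoothing makes $\lambda$ large, and they are not minimax bounds. Other methods attain the univariate rate under (1.1) in every dimension (Horowitz *et al.*, 2006).

## 2. SMALL BANDWIDTHS WITH LOCAL LINEAR SMOOTHER

Throughout, $d\ge3$ and $x_1\in(0,1)$ are fixed. Let $v(u)$ be the vector of the $J=\binom{d+p}{p}$ monomials in $u\in\mathbb R^d$ of degree at most $p$, with first entry 1. In this section $p=1$ and $J=d+1$. Vectors are multiplied and divided coordinatewise. The smoother $\widetilde m(x)$ is the first entry of the minimizer $\beta$ of
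$$\sum_{i=1}^n\Big\{Y_i-\beta^Tv\Big(\frac{X_i-x}{h}\Big)\Big\}^2K\Big(\frac{X_i-x}{h}\Big).$$
Put $\bar h=\max_rh_r$ and
$$\delta_r=h_r\lambda^{-1/d},\qquad N=(\delta_2\cdots\delta_d)^{-1}.$$
A box with sides $\delta_r$ has the shape of a window and volume $1/n$. About $N$ such boxes meet the hyperplane of integration. Our assumptions are as follows.

(B1) $K$ is the standard normal density $\phi$ on $\mathbb R^d$.

(B2) The design density $f$ is supported on $[0,1]^d$, and is continuous and positive there.

(B3) $q$ is continuous on $[0,1]^{d-1}$, vanishes elsewhere, and has integral one.

(B4) $m$ has continuous partial derivatives up to order $p+1$ on $[0,1]^d$.

(B5) $Y_i=m(X_i)+\sigma(X_i)\varepsilon_i$, where $\sigma$ is continuous and positive, and $\varepsilon_i$ is independent of $X_i$ with mean zero and variance one.

(B6) For some $a>0$, $\max_r\max(h_r,\delta_r)\le n^{-a}$ for all large $n$.

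Lee's bandwidth condition implies (B6). For bandwidths of a common order, $\delta_r\asymp n^{-1/d}$, so (B6) places no lower bound on them. Under (B1), the fit almost surely exists at every $x$ once $n\ge J$.

To state the first theorem, let $\Pi_\rho$ be a Poisson process of intensity $\rho$ on $\mathbb R^d$, and let $\mathbb H=\{y\in\mathbb R^d:y_1=0\}$. The weight of $u\in\Pi_\rho$ in the fit at $y$ with unit bandwidths is
$$w_\rho(y,u)=e_1^T\Big\{\sum_{u'\in\Pi_\rho}(\phi vv^T)(u'-y)\Big\}^{-1}(\phi v)(u-y).$$
Define
$$B(\rho)=E\sum_{u\in\Pi_\rho}w_\rho(0,u)u_1^2,\qquad V(\rho)=\rho\int_{\mathbb H}E\sum_{u\in\Pi_\rho}w_\rho(0,u)w_\rho(y,u)\,dy,\tag{2.1}$$
with $B(\infty)=1$ and $V(\infty)=1/(2\sqrt\pi)$.

**THEOREM 2.1.** *Assume (B1)–(B6) and $\lambda\to\lambda_0\in(0,\infty]$. Then*
$$\widehat\alpha(x_1)-\alpha(x_1)=(nh_1)^{-1/2}s(x_1)\zeta_n+b_n(x_1)+o_p(\bar h^2),$$
*where $\zeta_n$ converges in law to $N(0,1)$, and*
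$$s^2(x_1)=\int V\{\lambda_0f(x)\}\frac{\sigma^2(x)}{f(x)}q^2(z)\,dz\in(0,\infty),$$
$$b_n(x_1)=\frac12\sum_{r=1}^dh_r^2\int B\{\lambda_0f(x)\}\frac{\partial^2m(x)}{\partial x_r^2}q(z)\,dz .$$
*Under (1.1), the same expansion holds for $\widehat m_1(x_1)-m_1(x_1)$, with $b_n(x_1)-Eb_n(X_{11})$ in place of $b_n(x_1)$. Furthermore,*
$$B(\rho)=1+\frac{d}{4(4\pi)^{d/2}\rho}+O(\rho^{-3/2}),\qquad\rho\to\infty.\tag{2.2}$$

For $\lambda_0=\infty$ these are Lee's formulas, now valid however slowly $\lambda$ diverges. A finite $\lambda_0$ covers $d=5$ with $h_r=c_rn^{-1/5}$. By (2.2), $B$ is not constant. Hence, for suitable $f$ and $q$, the terms of $b_n$ with $r\ne1$ vary with $x_1$ even under (1.1), and centering does not remove them. In dimension five the univariate rate survives, but the leading bias of $\widehat m_1$ can depend on the other components.

Next let $\lambda\to0$. For a tuple $s=(s_1,\dots,s_J)$ of points in $\mathbb R^d$, put
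$$\Delta(s)=\det\{v(s_1),\dots,v(s_J)\},$$
and let $\Delta_{s,i}(y)$ be this determinant with $s_i$ replaced by $y$. Let $\mathsf a(s)$ be the $(d-1)$-volume of the parallelotope spanned by $s_2-s_1,\dots,s_d-s_1$. Define a measure on flat simplices by
$$\nu(ds)=\mathsf a(s)^{-1}\,ds_1\,ds_2\cdots ds_d\,ds_{d+1}.$$
Here $s_1$ runs over the first coordinate axis, $s_2,\dots,s_d$ over $\mathbb R^d$, and $s_{d+1}$ over the affine hull of $s_1,\dots,s_d$, each with its Lebesgue measure. With
$$G_s(y)=\min_{u\in\Pi_1}|u-y|^2-\max_k|s_k-y|^2$$
and errors $\varepsilon_i$ independent of $\Pi_1$, set
$$\Gamma(g)=\frac{\pi}{(d+1)!}\int E\Big|\sum_{i=1}^{d+1}\varepsilon_i\int_{\mathbb H}1\{G_s(y)>g\}\Delta_{s,i}(y)\,dy\Big|\,\nu(ds).\tag{2.3}$$
This function depends only on $d$ and the error law, and $\Gamma(\infty)=0$.

**THEOREM 2.2.** *Assume (B1)–(B6), $\lambda\to0$ and $4\lambda^{2/d}\log N\to g\in[0,\infty]$. Then*
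$$\widehat\alpha(x_1)-\alpha(x_1)\ \xrightarrow{\ d\ }\ \gamma(x_1)\,\mathcal C,\qquad \gamma(x_1)=\int\Gamma\{gf(x)^{2/d}\}\,\sigma(x)|q(z)|\,dz,$$
*where $\mathcal C$ is standard Cauchy. The function $\Gamma$ is bounded and strictly positive on $[0,\infty)$. At finitely many distinct interior points the convergence holds jointly, with independent limits.*

For $d\ge6$ and $h_r\asymp n^{-1/5}$ we have $g=0$. The scale is then $\Gamma(0)\int\sigma|q|$, whatever the design density, the regression function and the bandwidth constants. The two theorems also give the exact range of consistency.

**THEOREM 2.3.** *Under (B1)–(B6), the local linear estimator $\widehat\alpha(x_1)$ converges in probability to $\alpha(x_1)$ if and only if*
$$nh_1\cdots h_d\,(\log n)^{d/2}\to\infty .$$

## 3. SMALL BANDWIDTHS WITH LOCAL POLYNOMIAL SMOOTHER

Now let $p\ge1$ be arbitrary. Define $V(\rho)$ by (2.1), and for a multi-index $\kappa$ put $B_\kappa(\rho)=E\sum_{u\in\Pi_\rho}w_\rho(0,u)u^\kappa$. With the equivalent kernel $K^*=e_1^T(\int\phi vv^T)^{-1}\phi v$, set
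$$B_\kappa(\infty)=\int u^\kappa K^*(u)\,du,\qquad V(\infty)=\int\Big\{\int K^*(u)\,du_2\cdots du_d\Big\}^2du_1 .$$

**THEOREM 3.1.** *Assume (B1)–(B6) and $\lambda\to\lambda_0\in(0,\infty]$. The expansions in Theorem 2.1 for $\widehat\alpha$ and, under (1.1), for $\widehat m_1$ hold with remainder $o_p(\bar h^{p+1})$ and*
$$b_n(x_1)=\sum_{|\kappa|=p+1}\frac{h^\kappa}{\kappa!}\int B_\kappa\{\lambda_0f(x)\}\,m^{(\kappa)}(x)q(z)\,dz .$$

The next theorem shows that $\lambda_0>0$ is needed. It allows an arbitrary design-dependent centering, so even exact removal of the conditional bias does not help.

**THEOREM 3.2.** *Assume (B1)–(B6) and $\lambda\to0$. Fix any $C_0>0$ and put*
$$r_n=\min\big\{1,\ (nh_1)^{-1/2}\exp(C_0\lambda^{-2/d})\big\}.$$
*For any functions $a_n$ of $X_1,\dots,X_n$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\{|\widehat\alpha(x_1)-a_n|\le\eta r_n\}=0.\tag{3.1}$$
*The same holds for $\widehat m_1(x_1)$.*

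Take $h_r=c_rn^{-1/(2p+3)}$ and the Gaussian kernel. The estimator attains the univariate rate $n^{-(p+1)/(2p+3)}$ when $3\le d\le2p+3$, and is inconsistent when $d\ge2p+4$. For $p\ge2$ we do not identify the limit law when $\lambda\to0$, and we obtain only the necessity of the condition in Theorem 2.3.

Finally, consider the compactly supported kernels of Lee (2004). If $\lambda\to0$, a given window is nonempty with probability $O(\lambda)$, so the fit is undefined on most of the hyperplane. If $\lambda$ has a finite positive limit, a rule is needed for windows with too few points. Even supplying the true $m(x)$ in those windows is not enough.

**THEOREM 3.3.** *Let $K(u)=\prod_rK_r(u_r)$, where the $K_r$ are continuous probability densities supported in $[-1,1]$. Assume (B2)–(B6) and $\lambda\to\lambda_0\in(0,\infty)$. Where the least squares solution is not unique, replace $\widetilde m(x)$ by the value of a fixed bounded function, such as $0$ or $m$. Then (3.1) holds with $r_n=1$, for both $\widehat\alpha(x_1)$ and $\widehat m_1(x_1)$.*

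In this sense, Lee's range $d\le2p+2$ is exact for compactly supported kernels and bandwidths of the univariate order.

## 4. PROOFS

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Put $L=\log n$, and write $\mathbb B(y,r)$ for a closed ball. Write $\widetilde m(x)=\sum_iw_i(x)Y_i$ and $W_i=W_i(x_1)=\int w_i(x_1,z)q(z)\,dz$.

### 4.1. Proof of Theorems 2.1 and 3.1

*Bounds on the weights.* Choose $J$ points in the open positive orthant of the open unit ball with $\Delta\ne0$. Small disjoint balls $O_1,\dots,O_J$ around them satisfy
$$\sum_k\{\beta^Tv(Ru_k)\}^2\ge c|\beta|^2\qquad\text{for all }u_k\in O_k,\ R\ge1 .$$
For $x\in[0,1]^d$ put $U_i=(X_i-x)/h$, and reflect the $O_k$ in each coordinate for which $x_r>1/2$. Then $x+h\,RO_k$ lies in the cube for $R\le L$.

Let $R(x)$ be the least positive integer $R$ such that each $RO_k$ contains at least $c_0\lambda R^d$ of the $U_i$. For small $c_0$, Chernoff's bound gives $P\{R(x)>R\}\le Je^{-cR^d}$ for integers $R\le L$. Grouping the points into $J$-tuples gives
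$$\sum_i(\phi vv^T)(U_i)\succeq c\lambda e^{-R(x)^2/2}I .$$

Let $R_n=\lceil L^{2/5}\rceil$. Every set $x+h\,R_nO_k$ contains a cell of a fixed grid with sides $cR_nh_r$. There are $O(n)$ cells, and $R_n^d\ge L^{6/5}$. A union bound shows that $\sup_xR(x)\le R_n$ with probability tending to one.

We may therefore multiply the error $\widetilde m(x)-m(x)$, and the weights $w_i(x)$, by $1\{R(x)\le R_n\}$. We do so for the rest of this subsection. Then
$$|w_i(x)|\le\lambda^{-1}M(x)e^{-|U_i|^2/4},\qquad M(x)=Ce^{R(x)^2/2}1\{R(x)\le R_n\}\le n^{o(1)}.\tag{4.1}$$
Since $d\ge3$, every moment of $M(x)$ is bounded uniformly in $x$ and $n$. The same is true of $\lambda^{-1}\sum_ie^{-c|U_i|^2}$, as one sees by expanding its powers. Integrating (4.1) gives
$$|W_i(x_1)|\le n^{o(1)}(nh_1)^{-1}\exp\{-(X_{i1}-x_1)^2/(4h_1^2)\}\tag{4.2}$$
uniformly for $x_1\in[0,1]$. Note that $nh_1=\lambda/(h_2\cdots h_d)\ge cn^a$.

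*An averaging principle.* Suppose that variables $\psi_n(z)$ are uniformly bounded in $L^3$. Suppose also that, for almost every $(z,z')$, the pair $(\psi_n(z),\psi_n(z'))$ converges in law to an independent pair $(\psi(z),\psi(z'))$. Computing the first two moments by dominated convergence gives
$$\int\psi_n(z)\,dz\to\int E\psi(z)\,dz\quad\text{in }L^2 .\tag{4.3}$$
We combine this with local Poisson approximation, in the manner of Penrose and Yukich (2003).

At two distinct interior points $x$, the measures $\lambda^{-1}\sum_i\delta_{U_i}$ converge jointly to independent limits. The limit is $\lambda_0^{-1}\Pi_{\lambda_0f(x)}$ if $\lambda_0<\infty$, and $f(x)$ times Lebesgue measure otherwise. Their mean densities are bounded, so the convergence extends to integrals of polynomials times Gaussian functions, locally uniformly in the centres of the Gaussians. The limiting Gram matrices are almost surely positive definite, so the inverse matrices converge as well.

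*The stochastic term.* We have $nh_1\sum_iW_i^2\sigma^2(X_i)=\int\psi_n(z)\,dz$, where
$$\psi_n(z)=q(z)\int_{\mathbb H}\lambda\sum_iw_i(x)w_i(x+hy)\sigma^2(X_i)\,q\{z+(hy)_{-1}\}\,dy$$
and the subscript $-1$ deletes the first coordinate. By (4.1), the integrand has $L^3$ norm at most $Ce^{-|y|^2/16}$. Hence (4.3) applies, with $E\psi(z)=q^2\sigma^2V(\lambda_0f)/f$. The limit is $s^2(x_1)$.

This limit is positive. Indeed, $\sum_iW_i=1$ with probability tending to one. By (4.1), the expected sum of the $|W_i|$ with $|X_{i1}-x_1|>Ah_1$ is small for large $A$. There are $O_p(nh_1)$ other indices, so the Cauchy–Schwarz inequality excludes a zero limit.

By (4.2), $nh_1\max_iW_i^2\to0$. The Lindeberg theorem, applied given the design, yields the normal limit.

*The bias.* The conditional bias is
$$\beta_n(x_1)=\int\sum_iw_i(x)\{m(X_i)-m(x)\}q(z)\,dz.$$
Polynomial reproduction, Taylor's formula and (4.1) give
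$$\beta_n(x_1)=\sum_{|\kappa|=p+1}\frac{h^\kappa}{\kappa!}\int m^{(\kappa)}(x)q(z)\sum_iw_i(x)U_i^\kappa\,dz+o(\bar h^{p+1})$$
in $L^1$. By (4.3), $E|\beta_n(x_1)-b_n(x_1)|=o(\bar h^{p+1})$.

*Centering.* Under (1.1),
$$\widehat m_1(x_1)-m_1(x_1)=(\widehat\alpha-\alpha)(x_1)-n^{-1}\sum_k(\widehat\alpha-\alpha)(X_{k1})+O_p(n^{-1/2}).$$
By (4.2),
$$E\sum_i\Big\{n^{-1}\sum_kW_i(X_{k1})\Big\}^2\le n^{-1+o(1)}=o\{(nh_1)^{-1}\},$$
so the stochastic part of the average is negligible.

For its bias, condition on $X_1$. One fixed point does not affect the moment bounds, and it does not affect the local limits at $(X_{11},z)$ for almost all $z$. Dominated convergence gives $E|\beta_n(X_{11})-b_n(X_{11})|=o(\bar h^{p+1})$. Finally, $n^{-1}\sum_kb_n(X_{k1})=Eb_n(X_{11})+o_p(\bar h^{p+1})$. This proves Theorem 3.1.

*The case $p=1$.* By symmetry, $B_\kappa=0$ for mixed $\kappa$ and $B_\kappa=B$ otherwise. To prove (2.2), put
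$$D=\rho^{-1}\sum_{u\in\Pi_\rho}(\phi vv^T)(u)-I,\qquad \mathbf r=\rho^{-1}\sum_{u\in\Pi_\rho}(\phi v)(u)(u_1^2-1).$$
Both are centered and are $O(\rho^{-1/2})$ in every $L^k$. By the argument leading to (4.1), $(I+D)^{-1}$ has bounded moments for $\rho\ge1$. Thus
$$B(\rho)-1=E\,e_1^T(I+D)^{-1}\mathbf r=-E\,e_1^TD\mathbf r+O(\rho^{-3/2}).$$
The covariance formula for Poisson sums gives
$$E\,e_1^TD\mathbf r=\rho^{-1}\int\phi^2(u)(1+|u|^2)(u_1^2-1)\,du=-\frac{d}{4(4\pi)^{d/2}\rho}.\qquad\square$$

### 4.2. The fit near a singular configuration

Let $\lambda\to0$, and put $\theta=\lambda^{-2/d}$, which we may assume is at least one. Change coordinates to $Z_i=\{X_i-(x_1,0,\dots,0)\}/\delta$. The cube becomes a box $Q$ of volume $n$, with sides between $n^a$ and $n$. We regard $f$, $q$ and $w_i$ as functions of the new variable $y$. Each $Z_i$ has density $f/n$, and its kernel weight at $y$ is proportional to $e^{-\theta|Z_i-y|^2/2}$. With $\mathbb H_n=\mathbb H\cap Q$,
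$$W_i=N^{-1}\int_{\mathbb H_n}w_i(y)q(y)\,dy,\qquad n^a\le N\le n .$$

For a set $T$ of $J$ indices, define $\Delta_T$ and $\Delta_{T,i}(y)$ from the tuple $(Z_k)_{k\in T}$. These determinants are invariant under a common translation of their arguments. Put
$$E_T(y)=\sum_{k\in T}|Z_k-y|^2,\qquad G_T(y)=\min_{k\notin T}|Z_k-y|^2-\max_{k\in T}|Z_k-y|^2 .$$
Thus $G_T(y)>0$ means that $T$ consists of the $J$ nearest neighbours of $y$. Cramer's rule and the Cauchy–Binet formula give
$$w_i(y)=\sum_{T\ni i}\omega_T(y)\frac{\Delta_{T,i}(y)}{\Delta_T},\qquad \omega_T=\frac{\Delta_T^2e^{-\theta E_T/2}}{\sum_{T'}\Delta_{T'}^2e^{-\theta E_{T'}/2}} .\tag{4.4}$$
This is Jacobi's representation of a least squares fit as a convex combination of interpolants; see Ben-Tal and Teboulle (1990).

Call a tuple $s$ *simple* if $\Delta(s)=0$ but any $J-1$ of the vectors $v(s_k)$ are linearly independent.

**LEMMA 4.1.** *Move the origin to a point of $\mathbb H_n$ whose preimage converges to an interior point of the cube. Condition on $(Z_1,\dots,Z_J)=s^n$, where $s^n$ converges to a simple tuple, $t_n=\Delta(s^n)\neq0$, and $4\theta^{-1}\log(1/|t_n|)\to g\in[0,\infty]$. Put $S=\{1,\dots,J\}$. There are $M_n=O_p(1)$ such that, for all $i\in S$ and $y\in Q$,*
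$$\big|w_i(y)-1\{G_S(y)>0\}\,\omega_S(y)\Delta_{S,i}(y)/t_n\big|\le M_ne^{-|y|^2/8},\tag{4.5}$$
*and $G_S(y)>0$ implies $|y|\le M_n$. Moreover,*
$$\int_{\mathbb H_n}\big|1\{G_S>0\}\omega_S-1\{G_S>g\}\big|\,dy=o_p(1).\tag{4.6}$$

*Proof.* For large $M$ and $n$, the following statements hold with probability as close to one as we wish.

(i) For every $y\in Q$, the $J+1$ design points nearest to $y$ have squared distance at most $(M+|y|^2/8)/J$ from $y$.

(ii) $\sum_k(2+|Z_k|)^{-d-1}\le M$.

(iii) $|\Delta_T|\ge M^{-1}(2+\max_{k\in T}|Z_k|)^{-C}$ for every $T\ne S$.

For (i), a ball of radius $r\le L$ centred in $Q$ contains at most $J$ points with probability at most $Ce^{-cr^d}$. Sum this bound over the lattice points $y\in Q$, with $r=\min\{L,M'+\log(2+|y|)\}$ and $M'$ large. Statement (ii) follows from Markov's inequality.

For (iii) we use the inequality of Brudnyi and Ganzburg (1973). If $F\neq0$ is a polynomial of degree at most $k$ on a convex body $O\subset\mathbb R^\ell$, then
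$$\mathrm{vol}\{u\in O:|F(u)|\le\eta\sup\nolimits_O|F|\}\le4\ell\,\eta^{1/k}\,\mathrm{vol}(O).$$
For $T\ne S$, the determinant $\Delta_T$ is a polynomial of degree at most $pJ$ in the points outside $S$. Its supremum on the unit cube stays bounded below, because the limiting tuple is simple and the vectors $v(u)$ span $\mathbb R^J$. Hence the expected number of $T\neq S$ with points in $[-R,R]^d$ and $|\Delta_T|\le\eta$ is at most $CR^{dJ}\eta^{1/(pJ)}$. Take $\eta=M^{-1}R^{-C'}$ with $C'$ large, and sum over $R=1,2,4,\dots$.

Now assume (i)–(iii), and let $C_M$ denote constants depending on $M$. Let $T^*$ minimize $E_T(y)$ over $T\neq S$. Its points may be taken among the $J+1$ nearest to $y$. Therefore
$$E_{T^*}\le M+|y|^2/8,\qquad|\Delta_{T^*}|^{-1}\le C_M(2+|y|)^C .$$
The left side of (4.5) is the absolute value of the part of (4.4) with $E_T\ge E_{T^*}$. By the Cauchy–Schwarz inequality and $\theta\ge1$, its square is at most
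$$\Delta_{T^*}^{-2}\sum_{T\ni i}e^{-(E_T-E_{T^*})/2}\Delta_{T,i}(y)^2 .$$
By Hadamard's inequality, this is at most
$$\Delta_{T^*}^{-2}\,e^{E_{T^*}/2}\,e^{-|Z_i-y|^2/2}\Big\{\sum_ke^{-|Z_k-y|^2/2}|v(Z_k-y)|^2\Big\}^{J-1}.$$
By (ii), the sum in braces is at most $C_M(2+|y|)^{d+1}$. Since $Z_i$ is bounded, the whole expression is at most $C_Me^{-|y|^2/4}$. This proves (4.5).

If $G_S(y)>0$, then (i) gives $|y|\le C_M$ and $G_S(y)\le C_M$. In this case $E_{T^*}-E_S=G_S$, so
$$\omega_S^{-1}-1=t_n^{-2}e^{-\theta G_S/2}\sum_{T\ne S}\Delta_T^2e^{-\theta(E_T-E_{T^*})/2}.$$
By the preceding estimates, the last sum lies between $1/C_M$ and $C_M$. Thus $\omega_S-1\{G_S>g\}\to0$ uniformly on $\{G_S>0,\ |G_S-g|>\eta\}$, for each $\eta>0$. For finite $g$ and fixed $|y|\le C_M$, the event $|G_S(y)-g|\le\eta$ requires a design point in a shell of volume $O(\eta)$. Fubini's theorem now gives (4.6). $\square$

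### 4.3. Proof of Theorems 2.2 and 2.3

Here $p=1$ and $J=d+1$.

*Step 1: flat simplices.* The quantity $|\Delta(s)|$ is $\mathsf a(s)$ times the distance from $s_{d+1}$ to the affine hull of the other points. In turn, $\mathsf a(s)$ is the product of the distances from $s_{k+1}$ to the affine hull of $s_1,\dots,s_k$, for $1\le k<d$. These hulls have codimension at least two. Successive integration shows that, for $0\le\tau<2$, the integral of $\mathsf a^{-\tau}$ over points in a ball of radius $R\ge1$ is at most $CR^C$. In particular, $\nu\{\max_k|s_k|\le R\}\le CR^C$.

Given $s_1,\dots,s_d$, the set of $s_{d+1}$ in the ball with $|\Delta|\le t$ has volume at most $CR^d\min(1,t/\mathsf a)$. Counting only sets whose points lie in the ball, we obtain
$$E\,\#\{T:|\Delta_T|\le t\}\le CR^Ct,\qquad E\,\#\{T\ne T':|\Delta_T|,|\Delta_{T'}|\le t\}\le CR^Ct^{3/2}.\tag{4.7}$$
For the second bound, first integrate over one point of $T\setminus T'$ and one point of $T'\setminus T$. Then use $\min(1,u)\le u^{3/4}$ and the Cauchy–Schwarz inequality, with $\tau=3/2$.

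*Step 2: reduction to isolated simplices.* Call $T$ *local* if its points lie in $\mathbb B(y,L^2)$ for some $y\in\mathbb H_n$. Call it *thin* if it is local and $|\Delta_T|<N^{-3/4}$. Let $\mathcal E$ be the event that:

(a) for every $y\in\mathbb H_n$, the ball $\mathbb B(y,L)$ contains more than $J$ design points, and $\mathbb B(y,10L^2)$ contains at most $L^C$;

(b) every local $T$ has $|\Delta_T|\ge n^{-2}$;

(c) no ball $\mathbb B(y,10L^2)$ with $y\in\mathbb H_n$ contains two distinct thin sets.

Use a unit net of $\mathbb H_n$ with $O(N)$ points. Chernoff's bound handles (a). By (4.7), statements (b) and (c) fail with probability at most $L^CN(n^{-2}+N^{-9/8})$. Thus $P(\mathcal E)\to1$. On $\mathcal E$, thin sets are disjoint.

Work on $\mathcal E$, and let $T_0$ be the set of the $J$ nearest neighbours of $y$. It is unique for almost every $y\in\mathbb H_n$. We have
$$\omega_T\le e^{-\theta(E_T-E_{T_0})/2}\Delta_T^2/\Delta_{T_0}^2 .$$
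Hence the sets not contained in $\mathbb B(y,L^2)$ contribute at most $n^Ce^{-L^4/4}\le n^{-10}$ to (4.4).

Let $D(y)$ be the largest value of $|\Delta_T|^{-1}$ over the sets in that ball which are not thin. If a set $T\ne T_0$ in the ball is thin, then $T_0$ is not, and
$$\omega_T/|\Delta_T|\le\omega_T^{1/2}/|\Delta_T|\le1/|\Delta_{T_0}|\le D(y).$$
Consequently
$$w_i(y)=\sum_{T\ni i,\ T\text{ thin}}1\{G_T(y)>0\}\,\omega_T\frac{\Delta_{T,i}(y)}{\Delta_T}+w_i'(y),$$
where $|w_i'(y)|\le L^CD(y)1\{|Z_i-y|\le L^2\}+n^{-10}$.

By (4.7), $ED(y)^2\le L^CN^{3/4}$. The Cauchy–Schwarz inequality and (a) give
$$\sum_i\Big(N^{-1}\int_{\mathbb H_n}|w_i'|\Big)^2\le L^CN^{-2}\int_{\mathbb H_n}D^2+Cn^{-19}=O_p(L^CN^{-1/4}).$$
The errors weighted by $w_i'$ therefore contribute $o_p(1)$.

Since $\sum_iw_i=1$ and $m$ is Lipschitz, the absolute conditional bias at $y$ is at most
$$n^{-a}L^C\sum_T|\Delta_T|^{-1}1\{|\Delta_T|\ge n^{-2}\}+Cn^{-9},$$
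where the sum runs over the sets in $\mathbb B(y,L^2)$. By (4.7), this sum has expectation at most $L^C$. We conclude that
$$\widehat\alpha(x_1)-\alpha(x_1)=\sum_{T\text{ thin}}\xi_T+o_p(1),$$
where
$$\xi_T=\frac1{N\Delta_T}\sum_{i\in T}\sigma(X_i)\varepsilon_i\int_{\mathbb H_n}1\{G_T>0\}\,\omega_T\Delta_{T,i}\,q\,dy .$$

*Step 3: truncation.* Put $r_T(y)=\max_{i\in T}|Z_i-y|$. Let $k_T$ be the supremum of $r_T$ on $\mathbb H_n\cap\{G_T>0\}$, rounded up, with $k_T=0$ if that set is empty. On $\mathcal E$ we have $k_T\le L+1$. Given the design, the variance of $\xi_T$ is at most $Ck_T^{4d}(N\Delta_T)^{-2}$.

Suppose $k_T=k\ge1$. Then, for some point $y'$ of the net, $T$ lies in $\mathbb B(y',k+1)$ and no other design point lies in $\mathbb B(y',k-2)$. So (4.7) gives
$$E\,\#\{T:k_T=k,\ N|\Delta_T|\le u\}\le Ck^Ce^{-ck^d}u,\qquad1\le k\le L+1.\tag{4.8}$$

Fix $A>1$. Call $T$ a *candidate* if $A^{-1}\le N|\Delta_T|\le A$ and $r_T(y)\le A$ for some $y\in\mathbb H_n$. For large $n$, every candidate is thin. For candidates, define $\xi_T^A$ by restricting the integral in $\xi_T$ to $\{r_T\le A\}$. Put $\xi_T^A=0$ for other sets.

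The difference $\xi_T-\xi_T^A$ obeys the same variance bound as $\xi_T$. It vanishes when $k_T\le A$ and $A^{-1}\le N|\Delta_T|\le A$. Integrating against (4.8) gives
$$E\,1_{\mathcal E}\sum_{T\text{ thin}}\min\{1,\mathrm{Var}(\xi_T-\xi^A_T\mid X_1,\dots,X_n)\}\le\frac CA+C\sum_{k>A}k^Ce^{-ck^d}.$$
On $\mathcal E$, the differences are conditionally independent and centered. By Chebyshev's inequality, for every $\eta>0$,
$$\lim_{A\to\infty}\limsup_nP\Big\{\Big|\sum_{T\text{ thin}}(\xi_T-\xi_T^A)\Big|>\eta\Big\}=0.\tag{4.9}$$

*Step 4: the limit for fixed $A$.* Parametrize an ordered $J$-tuple as follows. Let $z$ consist of the last $d-1$ original coordinates of its first point. Translate the tuple along $\mathbb H$ so that this point lies on the first axis. Project the last point onto the affine hull of the others, and call the resulting flat tuple $s$. Finally put $u=N\Delta$.

The translation contributes $N\,dz$ to Lebesgue measure, and the height of the last point contributes $du/\{N\mathsf a(s)\}$. So Lebesgue measure becomes exactly
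$$dz\,\nu(ds)\,du .$$
Candidates lie in a fixed set of finite measure. An expected sum over unordered sets is an integral against this measure, with a bounded density that converges to $f(x)^J/J!$.

For almost every fixed $(z,s,u)$, the tuple converges to the simple tuple $s$, and $4\theta^{-1}\log(N/|u|)\to g$. By (4.6) and dominated convergence, replacing $1\{G_T>0\}\omega_T$ by $1\{G_T>g\}$ changes $\sum_T\xi_T^A$ by $o_p(1)$. We make this replacement. If $g=\infty$, the sum is now zero and the asserted convergence follows from (4.9).

Let $g<\infty$. Each $\xi_T^A$ now depends on the design only within a bounded distance of $T$. Discard every candidate that shares a point with another candidate; on $\mathcal E$ nothing is discarded. For the retained candidates, with $\mathrm i=\sqrt{-1}$,
$$\exp\Big(\mathrm i\tau\sum_T\xi_T^A\Big)=\sum_{k\ge0}\frac1{k!}\sum_{T_1,\dots,T_k\text{ disjoint}}\ \prod_{l=1}^k\big(e^{\mathrm i\tau\xi^A_{T_l}}-1\big).$$
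Being a candidate depends only on a set's own points. The $k$th term therefore has expected absolute value at most $C_A^k/k!$.

Fix the parameters of $k$ tuples, with distinct interior values of $z$ and simple $s$. In bounded neighbourhoods of these tuples, the remaining points converge in total variation to independent Poisson processes with the corresponding intensities $f(x)$. The probability that one of the tuples is discarded tends to zero, by the polynomial inequality used for (iii) in Lemma 4.1. The boundaries $G_s=g$ and $r_s=A$ are almost surely null in $\mathbb H$, where $r_s(y)=\max_k|s_k-y|$.

By dominated convergence, the characteristic function tends to $\exp I_A(\tau)$, where
$$I_A(\tau)=\frac1{J!}\int f(x)^J\int\!\!\int_{A^{-1}\le|u|\le A}E\Big[\exp\Big\{\frac{\mathrm i\tau q(z)\sigma(x)}{u}\sum_i\varepsilon_ic_i^A\Big\}-1\Big]du\,\nu(ds)\,dz$$
and
$$c_i^A=\int_{\mathbb H}1\{r_s\le A,\ G_s>g\}\Delta_{s,i}\,dy .$$
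Here $G_s$ is computed from $\Pi_{f(x)}$.

*Step 5: removal of the truncation.* Since $s_1$ lies on the first axis, $r_s(y)\ge c(|y|+\max_k|s_k|)$ on $\mathbb H$. Also $P\{G_s(y)>0\}\le e^{-cr_s(y)^d}$. The polynomial growth of $\nu$ gives
$$\int E\int_{\mathbb H}1\{G_s>0\}|\Delta_{s,i}|\,dy\,\nu(ds)\le C.\tag{4.10}$$
In particular, $\Gamma$ is bounded.

The range of $u$ is symmetric, so the exponential in $I_A$ may be replaced by a cosine. We have
$$\int_{\mathbb R}\{1-\cos(b/u)\}\,du=\pi|b|,\qquad\int_{\mathbb R}\min(2,b^2/u^2)\,du\le C|b| .$$
By (4.10) and dominated convergence,
$$\lim_{A\to\infty}I_A(\tau)=-\frac{\pi|\tau|}{J!}\int|q|\,\sigma f^J\int E\Big|\sum_i\varepsilon_ic_i^\infty\Big|\,\nu(ds)\,dz .$$

Rescale the Poisson process to unit intensity. The measure $\nu$ is homogeneous of degree $d^2-d+1$, and $c_i^\infty$ is homogeneous of degree $2d-1$. Together they produce the factor $f^{-(d^2+d)/d}=f^{-J}$, while $g$ becomes $gf^{2/d}$. The limit is therefore $-|\tau|\gamma(x_1)$. With (4.9), this proves convergence to the stated law.

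For several values of $x_1$, the rescaled hyperplanes are at least $cn^a$ apart. Steps 2 and 3 apply to each separately. In Step 4, applied to a linear combination, the exponents add. This gives independent limits.

To see that $\Gamma(g)>0$ for $g<\infty$, take $f=\sigma=1$ and equal bandwidths with this limit $g$. Then $\lambda^{-2/d}\ge c\log n$, so Theorem 3.2 applies with $r_n=1$ and excludes a degenerate limit. Its proof below does not use the present subsection. This completes the proof of Theorem 2.2.

For Theorem 2.3, note that every subsequence has a further subsequence to which Theorem 2.1 or Theorem 2.2 applies. In the first case the estimator is consistent, since $nh_1\to\infty$ and $\bar h\to0$. In the second it is consistent exactly when $g=\infty$. The result follows from $\log N\asymp\log n$. $\square$

### 4.4. Proof of Theorem 3.2

*A singular configuration.* Consider the polynomial of degree $p$
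$$F(u)=u_1(1+u_2^{p-1})-1,$$
where $u_2^0=1$. It equals $-1$ on $\mathbb H$. Near $u_2=0$, its zero set is the graph of an analytic function of $(u_2,\dots,u_d)$. As a polynomial in $u_1$, $F$ is linear with coprime coefficients. By Gauss's lemma, every polynomial of degree at most $p$ that vanishes on an open piece of the graph is a constant multiple of $F$.

The vectors $v(u)$ on such a piece thus span a space of dimension $J-1$. By analyticity, a generic $J$-tuple $s$ on the piece is simple. Fix one. The nonzero polynomial $\Delta_{s,1}$ vanishes at $s_2,\dots,s_J$, so
$$\Delta_{s,1}=c_1F,\qquad c_1\neq0.\tag{4.11}$$
Since $\partial F/\partial u_1\ne0$ at $s_1$, the gradient of $\Delta$ at $s$ is nonzero. Let $O$ be a product of sufficiently small disjoint balls around the $s_k$. Then
$$\mathrm{vol}\{s'\in O:t\le|\Delta(s')|\le2t\}\asymp t,\qquad t\to0 .\tag{4.12}$$

*One large weight.* Fix $R$ so large that the following holds. The tuples in $O$ lie in $\mathbb B(0,R)$, and whenever such a tuple $S$ is alone in that ball, $G_S>12C_0$ on $\mathbb B(0,1)$. Fix also a closed ball in $(0,1)^{d-1}$ on which $q>0$, and call the corresponding points of $\mathbb H_n$ *admissible*.

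We claim that there is $b>0$ with the following property. For every $\epsilon>0$, one can choose $O$ so that, for all large $n$,
$$P\big\{N|\Delta(s')W_1|<2b\ \big|\ (Z_1,\dots,Z_J)=s',\ \text{no other point in }\mathbb B(0,R)\big\}\le\epsilon .\tag{4.13}$$
This holds for every admissible origin and every $s'\in O$ with $|\Delta(s')|\ge e^{-3C_0\theta}$.

Suppose not. Then (4.13) fails along a sequence with $n\to\infty$ and $s'\to s$. After passing to a subsequence, the origins correspond to points $z\to z^*$, and Lemma 4.1 applies with some $g\le12C_0$. By that lemma and (4.11),
$$N\Delta(s')W_1=-c_1q(z^*)\,\mathrm{vol}_{d-1}(\mathbb H_n\cap\{G_S>g\})+o_p(1).$$
The event that the ball contains no other point has probability bounded below. On this event, the last volume is at least that of the unit ball in $\mathbb H$. This is a contradiction for sufficiently small $b$, depending only on $c_1$, $q$ and $d$.

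The claim also holds for the weight $W_1(x_1)-n^{-1}\sum_kW_1(X_{k1})$ of $Y_1$ in $\widehat m_1(x_1)$. Indeed, along the same sequence, Lemma 4.1 gives
$$N|\Delta(s')|\,n^{-1}\sum_k|W_1(X_{k1})|\le O_p(1)\,n^{-1}\sum_ke^{-Z_{k1}^2/8}=O_p(\delta_1+n^{-1})=o_p(1).$$
The rest of the proof is the same for both estimators.

*Many large weights.* Fix $\epsilon$ and $O$. For $A\ge1$ put
$$t=A\max(N^{-1},e^{-3C_0\theta}).$$
Then $t\to0$ and $Nt\ge A$. Since $N=nh_1\theta^{1/2}$, we also have $r_n(Nt)^{1/2}\le A^{1/2}$ for large $n$.

Place a number of order $N$ of disjoint balls of radius $R$ at admissible centres. Let $\mathcal A_l$ be the event that the $l$th ball contains exactly $J$ points and that, relative to its centre, they form a tuple in $O$ with $t\le|\Delta|\le2t$. By (4.12) and the multinomial formula,
$$P(\mathcal A_l)\asymp t,\qquad P(\mathcal A_l\cap\mathcal A_{l'})\le\{1+o(1)\}P(\mathcal A_l)P(\mathcal A_{l'}),$$
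uniformly in $l\ne l'$. The number of events that occur thus has mean $\mu\ge c_ONt$ and variance at most $\mu+o(\mu^2)$. Here $c_O$ does not depend on $A$.

By (4.13), the expected number of these tuples whose first point has absolute weight below $b/(Nt)$ is at most $\epsilon\mu$. Apply the inequalities of Chebyshev and Markov. With probability at least $1-4\epsilon-4/(c_OA)-o(1)$, at least $c_ONt/4$ observations have absolute weight at least $b/(Nt)$.

*Anticoncentration.* Let $\mathcal Q(\xi;\ell)$ be the largest probability that $\xi$ falls in an interval of length $\ell$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $\xi_i$,
$$\mathcal Q\Big(\sum_i\xi_i;\ell\Big)\le C\Big[\sum_i\{1-\mathcal Q(\xi_i;\ell)\}\Big]^{-1/2}.$$
The error law is nondegenerate. Hence, if $k$ coefficients of a linear combination of the $\varepsilon_i$ have absolute value at least $\beta$, any interval of length $\ell$ has probability at most $C(1+\ell/\beta)k^{-1/2}$. Applying this given the design, we get
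$$\limsup_nP\{|\widehat\alpha(x_1)-a_n|\le\eta r_n\}\le4\epsilon+C_O\big(A^{-1/2}+\eta A^{1/2}\big).$$
Let $\eta\to0$, then $A\to\infty$, and finally $\epsilon\to0$. $\square$

### 4.5. Proof of Theorem 3.3

Rescale by $h$ in place of $\delta$, and put $N=(h_2\cdots h_d)^{-1}$. The intensity $\lambda f$ is bounded above and below. Almost surely, the fit is unique exactly where at least $J$ points have positive kernel weight. There it is a convex combination of interpolants, and hence integrable.

Choose $\tau\ne0$ with $K_1(\tau)>0$. Rescale the first argument of $F$ so that its zero set passes through $(\tau,0,\dots,0)$. Choose the simple tuple $s$ close to this point. If $O$ is small, the bounded set
$$\mathcal V(s')=\{y\in\mathbb H:K(s_k'-y)>0\text{ for all }k\}$$
contains a fixed ball of $\mathbb H$ for all $s'\in O$. Choose $R$ so that every window containing a point of $s'$ lies in $\mathbb B(0,R)$.

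Suppose that $s'$ is alone in this ball. On $\mathcal V(s')$, the fit interpolates its $J$ observations. Elsewhere on $\mathbb H$, either its first point has zero kernel weight or the fit is not unique. Thus
$$N\Delta(s')W_1=\int_{\mathcal V(s')}\Delta_{s',1}(y)q(y)\,dy .$$
For small $O$, $\Delta_{s',1}$ is uniformly close to $-c_1$ on $\mathcal V(s')$. The integral is therefore bounded away from zero at admissible origins.

For any other first coordinate $x_1'$, the same reasoning gives
$$N|\Delta(s')W_1(x_1')|\le C\,1\{|x_1'-x_1|\le Ch_1\}.$$
The proportion of the $X_{k1}$ in this interval is $o_p(1)$. So (4.13) holds for both estimators and all $s'\in O$ with $\Delta(s')\neq0$. The last two parts of Section 4.4, with $t=A/N$, give (3.1) with $r_n=1$. $\square$

## REFERENCES

BEN-TAL, A. AND TEBOULLE, M. (1990). "A geometric property of the least squares solution of linear equations", *Linear Algebra and its Applications*, **139**, 165–170.

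BRUDNYI, YU. A. AND GANZBURG, M. I. (1973). "On an extremal problem for polynomials in $n$ variables", *Mathematics of the USSR-Izvestiya*, **7**, 345–356.

CATTANEO, M. D., CRUMP, R. K. AND JANSSON, M. (2014). "Small bandwidth asymptotics for density-weighted average derivatives", *Econometric Theory*, **30**, 176–200.

FAN, J., HÄRDLE, W. AND MAMMEN, E. (1998). "Direct estimation of low-dimensional components in additive models", *The Annals of Statistics*, **26**, 943–971.

FRÖLICH, M. (2005). "Matching estimators and optimal bandwidth choice", *Statistics and Computing*, **15**, 197–215.

HENGARTNER, N. W. AND SPERLICH, S. (2005). "Rate optimal estimation with the integration method in the presence of many covariates", *Journal of Multivariate Analysis*, **95**, 246–272.

HOLZMANN, H. AND MEISTER, A. (2024). "Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations", arXiv:2407.08494.

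HOROWITZ, J., KLEMELÄ, J. AND MAMMEN, E. (2006). "Optimal estimation in additive regression models", *Bernoulli*, **12**, 271–298.

KONG, E., LINTON, O. AND XIA, Y. (2010). "Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model", *Econometric Theory*, **26**, 1529–1564.

LEE, Y. K. (2004). "On marginal integration method in nonparametric regression", *Journal of the Korean Statistical Society*, **33**, 435–447.

LINTON, O. B. AND NIELSEN, J. P. (1995). "A kernel method of estimating structured nonparametric regression based on marginal integration", *Biometrika*, **82**, 93–100.

NEWEY, W. K. (1994). "Kernel estimation of partial means and a general variance estimator", *Econometric Theory*, **10**, 233–253.

PENROSE, M. D. AND YUKICH, J. E. (2003). "Weak laws of large numbers in geometric probability", *The Annals of Applied Probability*, **13**, 277–303.

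ROGOZIN, B. A. (1961). "An estimate for concentration functions", *Theory of Probability and its Applications*, **6**, 94–97.

SEIFERT, B. AND GASSER, T. (1996). "Finite-sample variance of local polynomials: analysis and solutions", *Journal of the American Statistical Association*, **91**, 267–275.

TJØSTHEIM, D. AND AUESTAD, B. H. (1994). "Nonparametric identification of nonlinear time series: projections", *Journal of the American Statistical Association*, **89**, 1398–1409.
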